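# The number of states in locally consistent Markov chain approximations of degenerate switching diffusions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal stopping; Switching diffusions; Markov chain approximation; Local consistency; Hörmander condition

**Abstract.** Markov chain approximation turns an optimal stopping problem into a system with one unknown per state. We study the least number $N(\varepsilon)$ of states, placed arbitrarily, for which the consistency error on $C^4$ test functions is at most $\varepsilon$ at every state in the domain. The coefficients are assumed smooth and to satisfy Hörmander's condition in each regime. We also impose constant-rank and flattening conditions, which hold near every point of an open dense set. We prove that $N(\varepsilon)=\varepsilon^{-\kappa+o(1)}$ and construct chains with $O(\varepsilon^{-\kappa})$ states. The exponent $\kappa$ is an explicit sum of rational numbers attached to Lie brackets of the drift and the noise. It is always smaller than the dimension $d$, which is the exponent of the standard first-order schemes. For a generic Wonham filter with a scalar observation, $\kappa=2d/3+O(\log d)$ near generic points.

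## 1. Introduction

Optimal stopping problems for hybrid systems arise whenever a fault or another abrupt change has to be detected from noisy data. They seldom have explicit solutions. The standard numerical approach, due to Kushner and Dupuis [11], replaces the system by a Markov chain with nearly the same local behavior. The resulting dynamic programming equation has one unknown for each state. A basic question about the method is therefore how many states a given accuracy of local consistency requires.

The present work is motivated by Ernst, Ma, Nazari, Qian, Wang and Yin [7], who developed the method for optimal stopping of switching diffusions. They assume that the diffusion coefficient is invertible and that the covariance matrix is diagonally dominant. Two applications that they point to lead outside this class. In the swing equations of a power network, noise acts on the frequencies but not on the phase angles. If the regime is hidden, one passes to a Wonham filter, which may have many dimensions and only one driving Brownian motion.

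Degeneracy is an old difficulty for schemes with nonnegative weights. Motzkin and Wasow [12] showed that no fixed lattice stencil serves all covariance matrices. Kocan [9] and Reisinger [14] studied how wide the stencil must be. Semi-Lagrangian schemes [5,6] and, in the plane, generalized finite differences [3] achieve consistency error $O(h)$ on a lattice of mesh $h$. They use about $\varepsilon^{-d}$ states for error $\varepsilon$, against $\varepsilon^{-d/2}$ for a second-order scheme. Achdou and Tchou [1] used a lattice adapted to the Heisenberg group, and positive stencils on a given point cloud are constructed in [8,15]. We know of no earlier result that optimizes over the positions of the states for general degenerate diffusions.

We solve this problem, at the level of the exponent, for smooth systems that satisfy Hörmander's condition and the regularity assumptions of Section 2. Each independent noise direction contributes $1/2$ to the exponent. A further direction, generated by a bracket of $p$ noise fields and $q$ copies of the drift, contributes

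$$
\gamma(p,q)=\frac{2(p+q)}{3p+4q-2}\quad\text{if } q\le 1,
\qquad
\gamma(p,q)=\frac{q}{2q-1}\quad\text{if } q\ge 2. \tag{1.1}
$$

Brackets with larger values are counted first. Thus the drift contributes $1$, its bracket with a noise field contributes $4/5$, and a bracket of three noise fields contributes $6/7$. These numbers are not functions of the usual Hörmander weight $p+2q$.

The following heuristic explains (1.1). Place the states on sheets a distance $\rho$ apart. The chain can afford jumps between sheets at rate $\varepsilon/\rho^2$, with displacement $\sqrt\rho$ along the noise. Such jumps repair a drift error $\varepsilon/\rho$ and an angular error $\varepsilon/\sqrt\rho$ in the noise directions. A sheet can therefore be bent onto its neighbor over a time $\rho^2/\varepsilon$, or over a length $\rho^{3/2}/\varepsilon$ along the noise. The displacement produced by a bracket on these scales must not exceed $\rho$. The formula has two cases because the length cannot exceed the size of the domain.

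Our construction uses nested families of merging sheets, which resemble the branched manifolds of Williams [17]. The scaling of vector fields follows Nagel, Stein and Wainger [13]; see [16] for two-parameter versions. The lower bound is a quantitative relative of Bony's propagation of maxima [4].

Section 2 formulates the problem and states the theorem. Section 3 gives two scaling lemmas. Section 4 constructs the chains, and Section 5 proves the lower bound. Section 6 contains examples and remarks.

## 2. Formulation and basic setup

Let $\alpha(\cdot)$ be a Markov chain on a finite set $\mathcal M$ with generator $(q_{ij})$, and let $B(\cdot)$ be an independent $n$-dimensional Brownian motion. Consider in $\mathbb R^d$

$$
dX(t)=F(X(t),\alpha(t))\,dt+G(X(t),\alpha(t))\,dB(t).
$$

The generator is $\mathcal L\varphi(x,i)=L_i\varphi(\cdot,i)(x)+\sum_j q_{ij}\varphi(x,j)$. When the regime is fixed we drop its index and write

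$$
L=A_0+\tfrac12\sum_{l=1}^n A_l^2 .
$$

Here the *noise fields* $A_1,\dots,A_n$ are the columns of $G$, and $A_0$ is the Stratonovich drift.

Fix a bounded open set $\mathcal O$ and a closed ball $\mathcal O_0\subset\mathcal O$ of positive radius. Let $\|\varphi\|_4$ be the supremum of the absolute values of all $x$-derivatives of $\varphi$ of orders $0$ to $4$.

**Definition 2.1.** Consider a chain on a finite set $\mathcal S\subset\mathbb R^d\times\mathcal M$ with transition probabilities $P$ and interpolation intervals $\Delta t>0$. It is *$\varepsilon$-consistent* if $\mathcal S$ meets $\mathcal O_0\times\{i\}$ for every $i$, and

$$
\Big|\frac1{\Delta t(\xi)}\sum_{\xi'}P(\xi,\xi')\big(\varphi(\xi')-\varphi(\xi)\big)-\mathcal L\varphi(\xi)\Big|\le\varepsilon\|\varphi\|_4 \tag{2.1}
$$

for all $\xi\in\mathcal S\cap(\mathcal O\times\mathcal M)$ and all $\varphi\in C_b^4$. We denote by $N(\varepsilon)$ the least cardinality of such a set $\mathcal S$.

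No condition is imposed outside $\mathcal O$, where the process is stopped. The positions of the states and the lengths of the jumps are unrestricted. Estimates of the form (2.1) are the usual input to error bounds for monotone schemes; see [2].

A *bracket* $A_I$ is an iterated Lie bracket of $A_0,\dots,A_n$, the fields themselves included. It has *type* $(p,q)$ if noise fields occur in it $p$ times and $A_0$ occurs $q$ times.

**Assumption 1.** For each regime there is a bounded open set $\widetilde{\mathcal O}\supset\overline{\mathcal O}$ on which the following hold.

- **(H1)** The fields $A_0,\dots,A_n$ are smooth, and $G\not\equiv0$.
- **(H2)** There is a finite family $\mathcal B$ of brackets that contains $A_0,\dots,A_n$ and spans $\mathbb R^d$. Every subfamily of $\mathcal B$ has constant rank. Every bracket of type $(p,q)$ lies, at each point, in the span of the members of $\mathcal B$ of types $(p',q')$ with $p'\le p$ and $q'\le q$.
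- **(H3)** After a smooth change of variables, $\widetilde{\mathcal O}$ is a bounded product $U_1\times U_2$ with $U_1$ connected, and the brackets with $q=0$ span the tangent space of $U_1$.

**Remark 2.2.** If (H1) holds and the brackets span $\mathbb R^d$ everywhere, with $G\ne0$, then (H2) and (H3) hold near every point of an open dense set.

To see this, let $e_x(p,q)$ be the rank at $x$ of the brackets of type at most $(p,q)$. By Dickson's lemma, finitely many brackets realize all values of $e_x$, and the functions $e_x$ admit no infinite strictly increasing sequence. In a given open set, choose $x$ with $e_x$ maximal. Nearby points satisfy $e_{x'}\ge e_x$, so equality holds and the same finite family serves there. Its subfamilies have constant rank on a smaller open set. Frobenius' theorem then gives (H3) locally.

We now define the exponent of a regime. Let $r$ be the rank of $G$. For a bracket of type $(p,q)\ne(1,0)$, put $\gamma_I=\gamma(p,q)\in(1/2,1]$. For $\gamma\ge1/2$, set

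$$
\mathcal D(\gamma)=\operatorname{span}\big(\{A_1,\dots,A_n\}\cup\{A_I:\gamma_I>\gamma\}\big),
\qquad m(\gamma)=d-\dim\mathcal D(\gamma).
$$

The exponent of regime $i$ is

$$
\kappa_i=d-\frac r2-\int_{1/2}^1m(\gamma)\,d\gamma . \tag{2.2}
$$

Equivalently, complete $r$ independent noise fields to a basis by trying brackets in decreasing order of $\gamma_I$. Then $\kappa_i$ is $r/2$ plus the sum of the values $\gamma_I$ selected. In particular, $d/2\le\kappa_i\le d-r/2$. Put $\kappa=\max_i\kappa_i$.

**Theorem 2.3.** *Suppose that Assumption 1 holds.*

*(i) For all small $\varepsilon$ there is an $\varepsilon$-consistent chain with $O(\varepsilon^{-\kappa})$ states. Its interpolation interval is a constant of order $\varepsilon$, its spatial jumps are $O(\varepsilon^{1/4})$, and each state has $O(1)$ successors.*

*(ii) For every $\delta>0$, we have $N(\varepsilon)\ge\varepsilon^{-\kappa+\delta}$ for all small $\varepsilon$.*

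Testing (2.1) with linear and quadratic functions near $\overline{\mathcal O}$, and with indicators of regimes, shows that the chains in (i) are locally consistent in the sense of [7, Definition 3.1]. Condition (H3) is used only in (i), and only if the brackets with $q\le1$ fail to span $\mathbb R^d$.

The proofs use (1.1) in the following form. For $\gamma\in[1/2,1]$, define

$$
\omega_1(\gamma)=(3\gamma/2-1)^+,\qquad \omega_0(\gamma)=2\gamma-1,\qquad s_I(\gamma)=p\,\omega_1(\gamma)+q\,\omega_0(\gamma).
$$

Direct computation shows that $\gamma_I$ is the unique root of $s_I(\gamma)=\gamma$, and that

$$
\mathcal D(\gamma)=\operatorname{span}\{A_I:s_I(\gamma)<\gamma\},
\qquad s_I(\gamma)\le2\gamma-\gamma_I\quad\text{for }\gamma\le\gamma_I. \tag{2.3}
$$

Throughout, $\varepsilon$ is small. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\varepsilon$ or on the points involved. Shrinking $\widetilde{\mathcal O}$, we assume that all fixed fields have bounded derivatives and that all fixed frames are uniformly nondegenerate.

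## 3. Scaling and local expansions

### 3.1. Scaled frames

Let $E_1,\dots,E_d$ be a smooth frame, and let $Y_j=h_jE_j$ with $h_j\in(0,1]$. We call $(Y_j)$ *admissible* if $h_ih_j\le h_l$ whenever $[E_i,E_j]$ has a nonzero component along $E_l$. Put $\mathcal V=\prod_jh_j$.

**Lemma 3.1.** *Let $(Y_j)$ be admissible and let $y$ range over a compact set. The map $\Phi_y(w)=\exp(\sum_j w_jY_j)y$ is a diffeomorphism on a ball $|w|<c_0$, with Jacobian $\asymp\mathcal V$. In these coordinates the $Y_j$ are bounded in every $C^m$, and $Y_j=\partial_{w_j}+O(|w|)$. The constants do not depend on the $h_j$.*

**Proof.** The map $\Phi_y$ is the exponential chart of $(E_j)$ composed with $w\mapsto(h_jw_j)$. This gives the first assertion and bounds the derivatives of $\Phi_y$.

Let $c_i$ be the matrix expressing the fields $[Y_i,Y_j]$ in the frame $(Y_l)$. By admissibility, $c_i\circ\Phi_y$ is bounded in every $C^m$. Let $M(s,w)$ be the matrix expressing the vectors $\partial_{w_j}[\Phi_y(sw)]$ in the same frame. Differentiating the flow equation gives

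$$
\partial_sM=I-\sum_iw_i\,c_i(\Phi_y(sw))\,M,\qquad M(0,w)=0 .
$$

Hence $M(1,w)=I+O(|w|)$, with bounded derivatives. Inverting this matrix completes the proof. □

An admissible frame defines a Riemannian distance in which it is orthonormal. By Lemma 3.1, a ball of small radius $c$ is a coordinate ball up to a factor $1+O(c)$, and its volume is $\asymp c^d\mathcal V$. We call a function *tame* if its iterated derivatives of orders $1$ to $4$ along the $Y_j$ are $O(1)$. The coordinates $w_j$ are tame.

Our frames are determined by weights $\omega_1,\omega_0\ge0$ and a *thickness* $\rho\in[0,1]$. Give a bracket of type $(p,q)$ the weight $s_I=p\omega_1+q\omega_0$. Select a basis $E_1,\dots,E_d$ from $\mathcal B$ in increasing order of weight, denote its weights by $s_j$, and put

$$
h_j=\max(\varepsilon^{s_j},\rho).
$$

By (H2), each $A_I$ is a smooth combination of the $E_j$ with $s_j\le s_I$. Hence the frame is admissible, and

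$$
\varepsilon^{s_I}A_I\ \ (A_I\in\mathcal B)\quad\text{and}\quad\rho\,\partial_{x_l}
\quad\text{are combinations of the }Y_j \tag{3.1}
$$

with coefficients bounded in every $C^m$.

Call $E_j$ *long* if $\varepsilon^{s_j}>\rho$, and *short* otherwise. The short fields may be replaced by any fixed fields that complete the long ones to a frame. Admissibility and (3.1) persist, since a bracket with $\varepsilon^{s_I}>\rho$ involves only long fields and every $h_l$ is at least $\rho$.

### 3.2. Parabolic expansions

Fix a point $x$. Write displacements from $x$ in uniformly nondegenerate linear coordinates $z=(u,v)\in\mathbb R^r\times\mathbb R^{d-r}$, where $\{v=0\}$ is the span of the noise fields at $x$. Give $u$ degree $1$ and $v$ degree $2$, and put

$$
\|z\|^4=|u|^4+|v|^2,\qquad \Pi_\rho=\{x+z:|u|\le\sqrt\rho,\ |v|\le\rho\}.
$$

Let $\mathcal T$ be the span of the monomials of degrees $1$, $2$ and $3$. A function is *$\rho$-smooth* if its iterated derivatives of orders $1$ to $4$ along the fields $\sqrt\rho A_l$ ($l\ge1$) and $\rho\,\partial_{x_j}$ are $O(1)$. By (3.1), tame functions are $\rho$-smooth when $\sqrt\rho\le\varepsilon^{\omega_1}$.

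**Lemma 3.2.** *If $g$ is $\rho$-smooth on $\Pi_{\rho'}$, where $\rho'\le\rho$, then on this set*

$$
g(x+z)=g(x)+T_1+T_2+T_3+O(\|z\|^4/\rho^2).
$$

*Here $T_m\in\mathcal T$ is the part of degree $m$ of the Taylor series, and its coefficients are $O(\rho^{-m/2})$. Moreover, $Lg(x)=L(T_1+T_2+T_3)(x)$.*

**Proof.** Use the variables $(u/\sqrt\rho,v/\rho)$. Write $\partial_{u_j}=\sum_lb_lA_l(x)$ with bounded constants $b_l$. Then

$$
\sqrt\rho\,\partial_{u_j}=\sum_lb_l\sqrt\rho A_l+\sum_ke_k\,\rho\,\partial_{x_k},
$$

where $e_k$ is $\rho^{-1/2}$ times a smooth function vanishing at $x$. In the new variables, $e_k$ and its derivatives are bounded. Thus $g$ has bounded derivatives of orders $1$ to $4$ in these variables, and Taylor's formula gives the expansion. Finally, $Lg(x)$ involves only first derivatives and second derivatives in $u$. □

## 4. Markov chain approximation

In this section we prove Theorem 2.3(i). The regime is fixed until the last step.

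### 4.1. Discrete grids

Let $\gamma_1<\dots<\gamma_K$ be the jump points of $m$ in $(1/2,1)$, where $K=0$ is allowed. Put $\gamma_{K+1}=1$, $\rho_k=\varepsilon^{\gamma_k}$, $m_k=m(\gamma_k)$ and $m_0=0$. Choose a smooth frame $Z_1,\dots,Z_d$ such that $\{Z_j:j>m_k\}$ spans $\mathcal D(\gamma_k)$ for every $k$. Let $\theta_1,\dots,\theta_d$ be the dual coframe. An index $j$ has *level* $k$ if $m_{k-1}<j\le m_k$.

The *frame of level $k$* has weights $\omega_1(\gamma_k),\omega_0(\gamma_k)$, thickness $\rho_k$, and short fields $Z_1,\dots,Z_{m_k}$. We denote its distance, balls and volume factor by $\operatorname{dist}_k$, $B_k$ and $\mathcal V_k$.

A modification is needed if $\gamma_k\le2/3$, in which case $\omega_1(\gamma_k)=0$ and we call the level *flat*. Let $\mathcal G_q$ be the span of the brackets with at most $q$ copies of $A_0$. These distributions have constant rank and satisfy $[\mathcal G_q,\mathcal G_{q'}]\subset\mathcal G_{q+q'}$. By (H3), each is therefore the sum of the tangent space of $U_1$ and a distribution on $U_2$. At a flat level, $\mathcal D(\gamma_k)$ is one of the $\mathcal G_q$.

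We discard the frame fields in $\mathcal G_0$ and replace the others by fields on $U_2$, by freezing the first variable and projecting. The fields $Z_1,\dots,Z_{m_k}$ are taken in this form from the outset. This gives an admissible frame on $U_2$. Coordinates, distances, balls and tame functions of a flat level are pulled back from $U_2$, and (3.1) holds modulo $\mathcal G_0$. With this convention, all the scales $h_j$ tend to zero at every level.

**Lemma 4.1.** *(a) If $i<k$, then $\operatorname{dist}_i\lesssim(\rho_k/\rho_i)\operatorname{dist}_k$. Also, $\Pi_{C\rho_k}$ has diameter $O(\rho_k/\rho_i)$ for $\operatorname{dist}_i$.*

*(b) If $g/\rho_i$ is tame at level $i$, then it is $\rho_i$-smooth, and*

$$
|A_lg|\lesssim\varepsilon/\sqrt{\rho_i}\quad(l\ge1),\qquad |Lg|\lesssim\varepsilon/\rho_i .
$$

**Proof.** (a) By (3.1), a scaled short field of level $k$ has length $O(\rho_k/\rho_i)$ at level $i$. A scaled long field has length $O(\varepsilon^{s_I(\gamma_k)-s_I(\gamma_i)})$. The slope of $s_I$ on $[\gamma_i,\gamma_k]$ is at least $1$, unless $q=0$ and level $i$ is flat. In that case the length is zero. This proves the first assertion. The second follows because segments from the center of $\Pi_{C\rho_k}$ have velocities that are bounded combinations of the fields $\sqrt{\rho_k}A_l$ and $\rho_k\partial_{x_j}$, and $\sqrt{\rho_k}\le\varepsilon^{\omega_1(\gamma_k)}$.

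(b) The first assertion was noted in Section 3.2. By (3.1), $|A_0g|\lesssim\rho_i\varepsilon^{-\omega_0(\gamma_i)}=\varepsilon/\rho_i$. At a flat level, $A_lg=0$ for $l\ge1$. Otherwise $\varepsilon^{\omega_1(\gamma_i)}=\rho_i^{3/2}/\varepsilon$, so $|A_lg|\lesssim\varepsilon/\sqrt{\rho_i}$ and $|A_l^2g|\lesssim(\varepsilon/\rho_i)^2$. □

Fix an open set $\mathcal O^*$ with $\overline{\mathcal O}\subset\mathcal O^*\Subset\widetilde{\mathcal O}$. We choose a small constant $c$, then a small constant $\eta\le c^2$, and finally $\varepsilon$. Unless stated otherwise, implied constants may depend on $c$. They depend on $\eta$ only in cardinality estimates.

For $1\le k\le K$, a *patch of depth $k$* is a triple $\sigma=(y,f_\sigma,\Sigma_\sigma)$. Here $y\in\mathcal O^*$, the map $f_\sigma=(f^1,\dots,f^{m_k})$ is defined on $B_k(y,10c)$, and $\Sigma_\sigma$ is a set of zeros of $f_\sigma$ in $B_k(y,4c)$. For each index $j$ of level $i\le k$, we require that

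$$
f^j/\rho_i\ \text{ is tame at level } i,\qquad |df^j-\theta_j|\le C_0c, \tag{4.1}
$$

where $C_0$ does not depend on $c$. There is one patch of depth $0$. It has no functions, and $\Sigma=\widetilde{\mathcal O}$.

A patch $\sigma'$ of depth $k$ *continues* $\sigma$ at $x\in\Sigma_\sigma$ if $f_{\sigma'}=f_\sigma$ on $B_k(x,c/4)$ and all zeros of $f_\sigma$ in this ball belong to $\Sigma_{\sigma'}$. The patch of depth $0$ continues itself. The *net* of a patch $\sigma$ of depth $k$ is a fixed maximal subset of $\Sigma_\sigma\cap\mathcal O^*$ that is $\eta$-separated for $\operatorname{dist}_{k+1}$.

Let $w^y$ be the coordinates of level $k$ centered at $y$, and put

$$
\psi^y=(\rho_kw_j^y)_{m_{k-1}<j\le m_k}.
$$

These are unscaled exponential coordinates. Their differentials at $y$ are the $\theta_j(y)$, so they satisfy (4.1). If $y$ is in the net of a patch $\sigma$ of depth $k-1$, the *plain patch* of $(\sigma,y)$ has center $y$ and map $(f_\sigma,\psi^y)$. Its set $\Sigma$ consists of all zeros of this map in $B_k(y,4c)$. It is well defined because $B_k(y,10c)\subset B_{k-1}(y,c/4)$ for $k\ge2$, by Lemma 4.1(a).

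**Proposition 4.2.** *There are finite families $\mathcal P_k$ of patches of depth $k$, for $0\le k\le K$, with the following properties.*

*(a) Each $\sigma\in\mathcal P_k$ is continued at each point of $\Sigma_\sigma\cap\mathcal O^*$ by a member of $\mathcal P_k$.*

*(b) If $k\ge1$ and $\tau\in\mathcal P_k$, there is $\sigma\in\mathcal P_{k-1}$ such that $\Sigma_\tau\subset\Sigma_\sigma$ and the first $m_{k-1}$ components of $f_\tau$ equal $f_\sigma$ near $\Sigma_\tau$.*

*(c) For $k\ge1$, the family $\mathcal P_k$ contains all plain patches formed from $\mathcal P_{k-1}$.*

*(d) The union $S$ of the nets of the members of $\mathcal P_K$ has $O(\varepsilon^{-\kappa})$ points.*

**Proof.** *Step 1: Bending one sheet onto another.* Suppose that $\mathcal P_{k-1}$ has been constructed. Let $\tau$ be the plain patch of $(\sigma,y)$, and choose $\sigma'\in\mathcal P_{k-1}$ continuing $\sigma$ at $y$. Then $\Sigma_\tau\subset\Sigma_{\sigma'}$.

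Let $y'$ be any point of the net of $\sigma'$ within $\operatorname{dist}_k$-distance $\eta$ of $\Sigma_\tau$. Take a fixed smooth cutoff $\chi$ of $w^{y'}/c$, equal to $1$ on $B_k(y',c)$ and supported in $B_k(y',2c)$. Define a *bent patch* with center $y'$ and map

$$
\big(f_{\sigma'},\ \psi^{y'}+\chi\,(\psi^y-\psi^{y'})\big).
$$

Its set $\Sigma$ consists of all zeros in $B_k(y',3c)$.

The tameness required in (4.1) is clear. For the differential, note that $|\psi^y(y')|\lesssim\eta\rho_k$ and $\psi^{y'}(y')=0$. By Lemma 3.1, the derivatives of $\psi^y-\psi^{y'}$ along the frame are $O(c\rho_k)$ on $B_k(y',2c)$. Hence $|\psi^y-\psi^{y'}|\lesssim c^2\rho_k$ there, while $|d\chi|\lesssim1/(c\rho_k)$. These constants do not depend on $c$, so (4.1) follows.

Let $\mathcal P_k$ consist of all the plain and bent patches. Each plain patch produces $O(1)$ bent ones. Property (c) holds by definition. Property (b) follows by continuing the underlying patch of depth $k-1$ at the center.

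*Step 2: Continuation.* Let $\tau$ be plain as above, and let $x\in\Sigma_\tau\cap\mathcal O^*$. Some point $y'$ of the net of $\sigma'$ is within distance $\eta$ of $x$. The corresponding bent patch continues $\tau$ at $x$, since $\chi=1$ on $B_k(x,c/4)$.

Now let $x$ belong to a bent patch with center $y'$. If $\operatorname{dist}_k(x,y')\le5c/2$, the patch continues itself at $x$. Otherwise $\chi=0$ on $B_k(x,c/4)$, and the plain patch of $(\sigma',y')$ continues it. This proves (a).

*Step 3: Counting.* Let $\sigma\in\mathcal P_k$ have center $y$, where $k\ge1$. The balls of level $k+1$ and radius $\eta/2$ about its net points are disjoint and have volume $\asymp\mathcal V_{k+1}$. By (4.1) and Lemma 4.1(a), they lie in

$$
B_k(y,5c)\cap\{|f_\sigma|\le C\rho_{k+1}\}. \tag{4.2}
$$

In the coordinates of level $k$, the derivative of $f_\sigma$ with respect to $(w_1,\dots,w_{m_k})$ is $\rho_k(I+O(c))$, with a constant independent of $c$. When the other coordinates are fixed, the section of (4.2) therefore has diameter $O(\rho_{k+1}/\rho_k)$. Thus (4.2) has volume $O(\mathcal V_k(\rho_{k+1}/\rho_k)^{m_k})$.

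The net of depth $0$ has $O(1/\mathcal V_1)$ points, and $\mathcal V_{K+1}=\varepsilon^{d-r/2}$. Multiplying the estimates gives

$$
\#S\lesssim\frac1{\mathcal V_{K+1}}\prod_{k=1}^K\Big(\frac{\rho_{k+1}}{\rho_k}\Big)^{m_k}
=\varepsilon^{-d+r/2+\int_{1/2}^1m}\le\varepsilon^{-\kappa}. \qquad\square
$$

We next show that $S$ is dense on each sheet at the appropriate scale.

**Lemma 4.3.** *Let $1\le k\le K+1$ and $\sigma\in\mathcal P_{k-1}$, and let $x^*\in\Sigma_\sigma$ be at distance $o(1)$ from $\mathcal O$. There is $x'\in S$ with $f_\sigma(x')=0$ such that $x'-x^*$ is the sum of a vector of length $O(\eta\sqrt\varepsilon)$ in the noise space at $x^*$ and a vector of length $O(\eta\rho_k)$.*

**Proof.** For $k=K+1$, take a nearest point of the net. For $k\le K$, take a net point $y$ with $\operatorname{dist}_k(x^*,y)\le\eta$. Then $|\psi^y(x^*)|\lesssim\eta\rho_k$. By (4.1) and the contraction principle, $(f_\sigma,\psi^y)$ has a zero within Euclidean distance $O(\eta\rho_k)$ of $x^*$. This zero belongs to the plain patch of $(\sigma,y)$. Applying the assertion for $k+1$ to that patch completes a downward induction. □

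### 4.2. Construction of the transition rates

The following lemma supplies nonnegative weights at a single scale. It holds for any number of $v$-variables.

**Lemma 4.4.** *For every $R\ge1$ there are $\eta_0>0$ and $C$ with the following property. Let $\lambda$ be a linear functional on $\mathcal T$ whose values on monomials are bounded by $R$. Suppose that $\lambda(uu^{\mathsf T})\ge I/R$ and that $\lambda$ vanishes on cubic monomials in $u$. Then any set that comes within $\eta_0$ of every point of $\{|u|\le1,|v|\le1\}$ carries a nonnegative measure of mass at most $C$ that represents $\lambda$.*

**Proof.** Let $T\in\mathcal T$ be nonzero and nonnegative on the unit box. It has a minimum at $0$, so it has no linear terms. Its Hessian at $0$ is positive semidefinite with zero $vv$ block, so it has no $uv$ terms. Thus $T$ is a positive semidefinite quadratic form in $u$ plus a cubic form in $u$. The quadratic form is nonzero, because a cubic form is odd. Hence $\lambda(T)>0$.

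By separation, $\lambda$ is interior to the cone generated by evaluations at points of the box. The functionals in the statement form a compact set. This set therefore lies in the interior of a polytope whose vertices are finite nonnegative combinations of evaluations. The inclusion persists when the evaluation points are moved slightly. □

**Proposition 4.5.** *If $\eta$ is small enough, then for each $x\in S\cap\mathcal O$ there are coordinates $(u,v)$ as in Section 3.2 and a nonnegative measure $\nu$ on $S\cap\Pi_{C\rho_1}$ such that*

$$
\nu(1)\lesssim1/\varepsilon,\qquad \nu(\|z\|^4)\lesssim\varepsilon,\qquad \nu(T)=LT(x)\quad\text{for all }T\in\mathcal T. \tag{4.3}
$$

**Proof.** *Step 1: Coordinates.* Choose a patch in $\mathcal P_K$ whose net contains $x$, and let $f$ be its map. Put $u=(\theta_j(x)z)_{j>d-r}$, and let $z_u=\sum_{j>d-r}(\theta_j(x)z)Z_j(x)$. Define

$$
v_j=df^j(x)(z-z_u)\quad(j\le m_K),\qquad v_j=\theta_j(x)z\quad(m_K<j\le d-r).
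$$

By (4.1), these coordinates are uniformly nondegenerate. If $j$ has level $i\le K$, Lemmas 3.2 and 4.1(b) give

$$
f^j=T_1^j+T_2^j+T_3^j+O(\|z\|^4/\rho_i). \tag{4.4}
$$

The coefficients of $T_1^j$ are $O(\varepsilon/\sqrt{\rho_i})$, and those of $T_3^j$ are $O(1/\sqrt{\rho_i})$. The polynomial $T_2^j$ is $v_j$ plus a quadratic form in $u$ with bounded coefficients.

*Step 2: Available jumps.* Let $1\le k\le K+1$. By Proposition 4.2(a) and (b), some $\sigma\in\mathcal P_{k-1}$ satisfies $f_\sigma=(f^1,\dots,f^{m_{k-1}})$ near $x$ and continues itself at $x$. By Lemma 4.1(a), all zeros of $f_\sigma$ in $\Pi_{C\rho_k}$ belong to $\Sigma_\sigma$. Expansion (4.4) holds for $f_\sigma$ on this box, with the same polynomials.

Call $u$ and the $v_j$ with $j>m_{k-1}$ the *free variables*. Prescribe them with $|u|\le\sqrt{\rho_k}$ and $|v_j|\le\rho_k$. If the other $v_j$ are zero, (4.4) gives $f_\sigma=O(\rho_k)$. The derivative of $f_\sigma$ in these other variables is close to the identity. Hence they can be chosen of size $O(\rho_k)$ so that $f_\sigma=0$.

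Lemma 4.3 now gives a point of $S\cap\{f_\sigma=0\}$ whose coordinates differ by $O(\eta\sqrt{\rho_k})$ in $u$ and $O(\eta\rho_k)$ in $v$. Here we use that the noise space turns by $O(\sqrt{\rho_k})$ across the box.

Rescale $u$ by $\sqrt{\rho_k}$, $v$ by $\rho_k$, and mass by $\varepsilon/\rho_k^2$. Lemma 4.4 then provides measures $\nu_k$ satisfying

$$
\nu_k(1)\lesssim\varepsilon/\rho_k^2,\qquad \operatorname{supp}\nu_k\subset S\cap\Pi_{C\rho_k}\cap\{f_\sigma=0\}. \tag{4.5}
$$

Their moments of degree $m\in\{1,2,3\}$ in the free variables may be prescribed subject to three conditions: they are $O(\varepsilon\rho_k^{m/2-2})$, the matrix of $uu^{\mathsf T}$ moments is $\gtrsim(\varepsilon/\rho_k)I$, and the cubic moments in $u$ vanish.

*Step 3: Matching the moments.* Choose $\nu_{K+1}$ to agree with $L$ at $x$ on the monomials in its free variables, except that

$$
\nu_{K+1}(uu^{\mathsf T})=L(uu^{\mathsf T})(x)-\sum_{i\le K}(\varepsilon/\rho_i)I .
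$$

This is allowed because $\rho_{K+1}=\varepsilon$ and the sum tends to zero.

Suppose that $\nu_{K+1},\dots,\nu_{k+1}$ have been chosen, where $k\ge1$. Put $\Lambda(T)=\sum_{l>k}\nu_l(T)-LT(x)$. Assume inductively that $\Lambda$ vanishes on the monomials of $\mathcal T$ in $u$ and the $v_j$ with $j>m_k$, except that

$$
\Lambda(uu^{\mathsf T})=-\sum_{i\le k}(\varepsilon/\rho_i)I.
$$

Let $j$ have level $i\le k$. On the supports of the measures already chosen, (4.4) and (4.5) give

$$
|T_1^j+T_2^j+T_3^j|\lesssim\|z\|^4/\rho_i,\qquad
|u|\,|T_1^j+T_2^j|\lesssim\|z\|^4/\sqrt{\rho_i}.
$$

Each of these measures has $\nu_l(\|z\|^4)\lesssim\varepsilon$. Together with Lemma 4.1(b), this yields

$$
|\Lambda(T_1^j+T_2^j+T_3^j)|\lesssim\varepsilon/\rho_i,\qquad
|\Lambda(u\,(T_1^j+T_2^j))|\lesssim\varepsilon/\sqrt{\rho_i}.
$$

The second estimate and the induction hypothesis give $|\Lambda(uv_j)|\lesssim\varepsilon/\sqrt{\rho_i}$. Thus $\Lambda$ is $O(\varepsilon/\sqrt{\rho_k})$ on every monomial of degree $3$. The first estimate then gives $|\Lambda(v_j)|\lesssim\varepsilon/\rho_k$ for $j$ of level $k$.

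By Step 2, we can choose $\nu_k$ with

$$
\nu_k(uu^{\mathsf T})=(\varepsilon/\rho_k)I,\qquad \nu_k(v_j)=-\Lambda(v_j),\qquad \nu_k(uv_j)=-\Lambda(uv_j)
$$

for $j$ of level $k$, and with all other prescribed moments zero. This continues the induction. The sum $\nu=\sum_k\nu_k$ satisfies (4.3). Lemma 4.4 has been used $K+1$ times, with bounds $R$ independent of $\eta$, so one choice of $\eta$ suffices. □

**Proof of Theorem 2.3(i).** By Taylor's formula, $\varphi(x+z)-\varphi(x)$ differs from its Taylor polynomial in $\mathcal T$ by $O(\|\varphi\|_4\|z\|^4)$. Thus the rates $\nu$ approximate $L\varphi(x)$ with error $O(\varepsilon\|\varphi\|_4)$. The jumps are $O(\sqrt{\rho_1})=O(\varepsilon^{1/4})$, so this estimate survives the change of variables in (H3). Carathéodory's theorem reduces $\nu$ to $O(1)$ atoms while preserving (4.3).

Construct such a set $S_i$ for each regime. By Lemma 4.3 with $k=1$, each $S_j$ is $O(\sqrt\varepsilon)$-dense near $\mathcal O$. Hence each $x\in S_i\cap\mathcal O$ is a convex combination of at most $d+1$ points of $S_j$ within distance $O(\sqrt\varepsilon)$. Distribute the switching rate $q_{ij}$ according to these weights. The additional error is $O(\varepsilon\|\varphi\|_4)$.

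The total rate at each state is at most $C/\varepsilon$. Take $\Delta t=\varepsilon/C$, multiply the rates by $\Delta t$, and assign the remaining probability to staying in place. Make the states outside $\mathcal O$ absorbing. Replacing $\varepsilon$ by a small constant multiple finishes the proof. □

## 5. Lower bound on the number of states

Consider any $\varepsilon$-consistent chain. Fix a regime whose exponent is $\kappa$, and let $S$ be the set of positions of its states. Let $\mathcal Q$ be the jump operator formed from the rates $P/\Delta t$ within this regime. Apply (2.1) to the function that equals $\varphi-\varphi(x)$ in this regime and zero in the others. This gives

$$
|\mathcal Q\varphi(x)-L\varphi(x)|\le2\varepsilon\|\varphi\|_4,\qquad x\in S\cap\mathcal O. \tag{5.1}
$$

### 5.1. Tracking of control paths

We first derive a minimum principle in which a large drift along the noise may be added to $L$.

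**Lemma 5.1.** *Let $x\in S\cap\mathcal O$ and let $\rho$ be small. Suppose that $g=O(1)$ on $\mathbb R^d$, that $g$ is $\rho$-smooth on $\Pi_\rho$, and that its minimum over $S$ is attained at $x$. Then*

$$
(L+\lambda A_l)g(x)\ge-C\varepsilon/\rho^2\qquad\text{for }1\le l\le n,\quad|\lambda|\le\rho^{-1/2}.
$$

**Proof.** Since $G$ has constant rank, there is a bounded vector $b$ with $GG^{\mathsf T}(x)b=A_l(x)$. Put

$$
\widetilde g(x')=\big(1+\sin(\lambda\,b\cdot(x'-x))\big)\big(g(x')-g(x)\big).
$$

This function is bounded, $\rho$-smooth on $\Pi_\rho$, nonnegative on $S$, and zero at $x$. Hence $\mathcal Q\widetilde g(x)\ge0$. Also, $L\widetilde g(x)=(L+\lambda A_l)g(x)$.

Let $T$ be the polynomial that Lemma 3.2 associates with $\widetilde g$. Let $\chi$ be a cutoff equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$, and put $\varphi_0=\chi\|z\|^4+1-\chi$. Then $|\widetilde g-\chi T|\lesssim\varphi_0/\rho^2$ everywhere. On $\Pi_\rho$ this is Lemma 3.2. Elsewhere it follows from $\|z\|\ge\sqrt\rho$ and the bounds on $\widetilde g$ and on the coefficients of $T$.

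Since $L\varphi_0(x)=0$, (5.1) gives $\mathcal Q\varphi_0(x)\lesssim\varepsilon$. It also gives $|\mathcal Q(\chi T)(x)-LT(x)|\lesssim\varepsilon\rho^{-3/2}$. Therefore

$$
0\le\mathcal Q\widetilde g(x)\le L\widetilde g(x)+C\varepsilon/\rho^2. \qquad\square
$$

Fix a small $\delta>0$. We shall use finitely many values $\gamma\in[1/2+4\delta,1-4\delta]$. For each, put

$$
\ell=\varepsilon^{\omega_1(\gamma)+\delta},\qquad t=\varepsilon^{\omega_0(\gamma)},\qquad \rho=\varepsilon^{\gamma-\delta}.
$$

Comparison of exponents gives

$$
\sqrt\rho\le\ell,\qquad \ell/t\le\rho^{-1/2},\qquad t/\ell^2\le\varepsilon^{2\delta},\qquad t\varepsilon/\rho^2=\varepsilon^{2\delta}. \tag{5.2}
$$

The *$(\gamma,\rho)$-frame* is the frame of Section 3.1 with weights $\omega_1(\gamma)+\delta$ and $\omega_0(\gamma)$, and thickness $\rho$. We also use this notation for other thicknesses, and write $\mathcal V(\gamma,\rho)$ for the volume factor. Both weights are positive, so the coordinate balls have Euclidean diameter $o(1)$.

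Fix $c$ small compared with the constants $c_0$ of these frames. Put

$$
W_0=tA_0,\qquad W_l=tA_0+\ell A_l\quad(1\le l\le n).
$$

Let $\mathcal R(x)$ be the set of points reached from $x$ by following these fields forward, with finitely many switches, for a total time at most $t_0$. We take the constant $t_0$ so small that $\mathcal R(x)$ lies within $(\gamma,\rho)$-distance $c/4$ of $x$. In the next two lemmas, $x$ lies in a fixed compact subset of $\mathcal O$.

**Lemma 5.2.** *If $x\in S$, every point of $\mathcal R(x)$ is within $(\gamma,\rho)$-distance $O(\varepsilon^\delta)$ of $S$.*

**Proof.** Use the coordinates $w$ centered at $x$, and let $y(s)$ be one of the paths defining $\mathcal R(x)$, written in these coordinates. Choose a smooth nondecreasing function $\Theta$ that is the identity on $[0,c^2]$ and constant on $[4c^2,\infty)$. Extend

$$
g_s=\Theta(|w-y(s)|^2)
$$

by this constant outside the chart. The function $g_s$ is tame, hence $\rho$-smooth. Put $\mu(s)=\min_Sg_s$, so that $\mu(0)=0$.

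Suppose that $\mu(s)<c^2$. Let $\bar w$ be a minimizer, and let $W_l$ be the field followed just after time $s$. Multiply the inequality of Lemma 5.1 by $t$ and use (5.2). The second-order part of $tLg_s$ is $O(t/\ell^2)$, so

$$
2\langle\bar w-y(s),W_l(\bar w)\rangle\ge-C\varepsilon^{2\delta}.
$$

The field $W_l$ is uniformly Lipschitz in these coordinates. Hence the upper right derivative of $\mu$ is at most

$$
-2\langle\bar w-y(s),W_l(y(s))\rangle\le C\varepsilon^{2\delta}+C\mu(s).
$$

Gronwall's inequality gives $\mu(s)\lesssim\varepsilon^{2\delta}$ on $[0,t_0]$. □

**Lemma 5.3.** *For fixed $c'>0$, the Euclidean $c'\rho$-neighborhood of $\mathcal R(x)$ has volume $\gtrsim\mathcal V(\gamma,\rho)$.*

**Proof.** We use Krener's accessibility theorem [10] in the following form. If smooth fields $W_l$ are bracket generating at $0$, there are indices $l_1,\dots,l_d$ and arbitrarily small positive times at which

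$$
(t_1,\dots,t_d)\mapsto e^{t_dW_{l_d}}\cdots e^{t_1W_{l_1}}0
$$

has nonsingular differential.

Work in the coordinates of the $(\gamma,0)$-frame at $x$. The $W_l$ are bounded in every $C^m$. Certain brackets of bounded length in $W_0$ and the $W_l-W_0$ are the frame fields, and these equal the coordinate vectors at $0$.

Every sequence of such systems therefore has a subsequence converging smoothly to a bracket generating system. Krener's theorem applies to the limit. By the inverse function theorem, the reachable sets along the subsequence eventually contain a ball of fixed radius. It follows that $\mathcal R(x)$ always contains a coordinate ball whose radius is bounded below.

In the unscaled exponential coordinates, which are uniformly bi-Lipschitz, this ball is an ellipsoid with semiaxes $\asymp\varepsilon^{s_j}$. Its $c'\rho$-neighborhood has volume $\gtrsim\prod_j\max(\varepsilon^{s_j},\rho)$. □

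### 5.2. Counting across scales

**Proof of Theorem 2.3(ii).** Let $\beta$ be the greatest length of a bracket in $\mathcal B$, and put $\delta'=\delta/(4\beta)$. Let $\gamma$ run through $[1/2+4\delta,1-4\delta]$ from the left endpoint in steps of $\delta'$. To these finitely many values attach compact neighborhoods $\mathcal O_\gamma\subset\mathcal O$ of $\mathcal O_0$, each interior to the next. Let $n(\gamma)$ be the largest number of points of $S\cap\mathcal O_\gamma$ that are $c$-separated in the $(\gamma,\rho)$-distance.

*Step 1: Consecutive scales.* Put $\gamma'=\gamma+\delta'$ and $\rho'=\rho\,\varepsilon^{\delta'}$. Take $n(\gamma)$ separated points $x$. For small $c'$, the neighborhoods in Lemma 5.3 are disjoint, so their union has volume $\gtrsim n(\gamma)\mathcal V(\gamma,\rho)$.

From $\gamma$ to $\gamma'$, the weight of a member of $\mathcal B$ increases by at most $2\beta\delta'=\delta/2$. Hence the $(\gamma',\rho)$-distance is at most $C\varepsilon^{-\delta/2}$ times the $(\gamma,\rho)$-distance. By Lemma 5.2, for small $c'$ the union lies within $(\gamma',\rho)$-distance $c$ of $S\cap\mathcal O_{\gamma'}$.

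The $(\gamma',\rho')$-distance dominates the $(\gamma',\rho)$-distance. The union is therefore covered by $n(\gamma')$ balls of radius $2c$ for the latter. Consequently,

$$
n(\gamma')\,\mathcal V(\gamma',\rho)\gtrsim n(\gamma)\,\mathcal V(\gamma,\rho). \tag{5.3}
$$

*Step 2: Changing the thickness.* Let $A_I\in\mathcal B$ have $\gamma_I>\gamma+(\beta+2)\delta$. By (2.3), its weight at $\gamma'$ is at most

$$
2\gamma'-\gamma_I+\beta\delta\le\gamma-\delta.
$$

The noise fields also have weight at most $\gamma-\delta$. Thus at most $m(\gamma+(\beta+2)\delta)$ fields of the $(\gamma',\rho)$-frame have $\varepsilon^{s_j}<\rho$. Only these are affected when $\rho$ is replaced by $\rho'$. From (5.3),

$$
n(\gamma')\,\mathcal V(\gamma',\rho')\gtrsim\varepsilon^{\delta'm(\gamma+(\beta+2)\delta)}\,n(\gamma)\,\mathcal V(\gamma,\rho). \tag{5.4}
$$

*Step 3: Conclusion.* At the first scale, $n\ge1$ and all weights are $O(\delta)$, so $\mathcal V\ge\varepsilon^{O(\delta)}$. At the last scale, the noise fields have weight at least $1/2-O(\delta)$, and all other brackets have weight at least $1-O(\delta)$. There $\mathcal V\le\varepsilon^{d-r/2-O(\delta)}$.

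Multiply the finitely many inequalities (5.4). Since $m$ is bounded and monotone, their exponents sum to at most $\int_{1/2}^1m+O(\delta)$. Hence

$$
\#S\ge c_\delta\,\varepsilon^{-d+r/2+\int_{1/2}^1m+O(\delta)}=c_\delta\,\varepsilon^{-\kappa+O(\delta)}.
$$

The constant in $O(\delta)$ depends only on $d$ and $\beta$. Since $\delta$ is arbitrary, the proof is complete. □

## 6. Examples and remarks

### 6.1. Examples

In each example, Theorem 2.3 applies to sufficiently small neighborhoods of the points of an open dense set.

**Example 6.1 (Hidden regimes).** Let an irreducible chain on $\{0,\dots,d\}$, with $d\ge2$, be observed through $dY=g_{\alpha(t)}dt+dB$. Suppose that the differences $g_i-g_j$, $i\ne j$, are all distinct. Write the Wonham filter $\pi$ [18] in the coordinates $x_j=\log(\pi_j/\pi_0)$, with $x_0=0$.

The only noise field is the constant vector $A_1=(g_j-g_0)_{j=1}^d$. Put $e_0=-(e_1+\dots+e_d)$. Modulo $A_1$, Itô's formula gives

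$$
A_0(x+sA_1)=\text{const}+\sum_{i\ne j}q_{ij}\,e^{x_i-x_j}\,e^{s(g_i-g_j)}\,e_j .
$$

The exponents are distinct and nonzero, and every state has a positive incoming rate. Hence this analytic curve spans $\mathbb R^d/\mathbb RA_1$, and its Wronskian is not identically zero. Thus $A_1$ and the fields $(\operatorname{ad}A_1)^pA_0$, $0\le p\le d-2$, form a basis on an open dense set. This is the basis selected in Section 2, so

$$
\kappa=\frac12+\sum_{p=0}^{d-2}\frac{2p+2}{3p+2}=\frac{2d}{3}+O(\log d).
$$

For three, four and five hidden regimes, the exponents are $3/2$, $23/10$ and $61/20$. First-order lattice schemes have exponents $2$, $3$ and $4$.

**Example 6.2 (Swing equations).** Let $X^1,X^2\in\mathbb R^k$ be the phase angles and frequencies of $k$ generators, with

$$
dX^1=X^2dt,\qquad dX^2=f(X^1,X^2,\alpha)\,dt+G(\alpha)\,dB .
$$

Assume that $f$ is smooth and each $G(i)$ is invertible. There are $k$ noise directions. Where $X^2\ne0$, the drift supplies one more. Brackets of type $(1,1)$ supply the remaining $k-1$. Therefore

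$$
\kappa=\frac k2+1+\frac45(k-1)=\frac{13k+2}{10},
$$

while $d=2k$.

**Example 6.3 (Linear systems with one input).** Let $dX=H(\alpha)X\,dt+b(\alpha)\,dB$, where $B$ is scalar, $d\ge3$, and each pair $(H(i),b(i))$ is controllable. In each regime, away from a hyperplane, the selected basis is $b,Hx,Hb,\dots,H^{d-2}b$. The vector $H^qb$ comes from a bracket of type $(1,q)$, so

$$
\kappa=\frac{23}{10}+\sum_{q=2}^{d-2}\frac q{2q-1}=\frac d2+O(\log d).
$$

The leading term is that of a nondegenerate diffusion, although the noise has rank one.

### 6.2. Final remarks

The lower bound uses (2.1) only through cutoffs of polynomials of bounded degree. Hence $\kappa$ is unchanged if $\|\varphi\|_4$ is replaced by any higher $C^m$ norm.

Theorem 2.3 has three limitations. It concerns the consistency error, so it does not exclude cancellations that make the error of a particular value function smaller. Its upper bound does not cover domains containing points where the bracket ranks change. Finally, the upper and lower bounds agree only up to a factor $\varepsilon^{o(1)}$.
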